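# The Exact Minimax Constant of Off-policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider off-policy evaluation in contextual bandits when nothing is known about the rewards except bounds on their means and variances. Wang, Agarwal and Dudík (2017) found the minimax mean squared error (MSE) up to a constant factor for continuous contexts. We find its leading term exactly, for arbitrary context distributions, which may depend on the sample size. The answer involves one universal function of the expected number of visits to a context–action pair. It describes the whole transition from continuous contexts to multi-armed bandits, and it is attained by a leave-one-out doubly robust estimator. Inside the transition, estimators that are affine in the rewards can be strictly suboptimal. We also give an explicit lower bound for every sample size that implies the earlier theorem, and the exact second-order term for continuous contexts.

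## 1 Introduction

A contextual bandit log records contexts, the actions that a logging policy took in them, and the resulting rewards. *Off-policy evaluation* uses such a log to estimate the value of another policy. The standard tools are inverse propensity scoring (IPS), the direct method (DM), which relies on a fitted reward model, and their doubly robust (DR) combination (Dudík et al., 2014).

If rewards can be modeled consistently, efficiency theory identifies the best asymptotic variance (Hahn, 1998). That variance cannot be reached uniformly without smoothness assumptions (Robins and Ritov, 1997). Wang et al. (2017) quantified the loss by a finite-sample minimax lower bound, which IPS matches up to a constant when contexts are continuous. At the other extreme, Li et al. (2015) and Ma et al. (2022) analyzed multi-armed bandits. Mou et al. (2022) proved local minimax bounds relative to a class of reward models. These finite-sample bounds leave a constant factor undetermined, and the estimators in common use often differ by only a constant factor. This leads to our question: *what exactly is the smallest worst-case MSE, and how does it change as contexts begin to repeat?*

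We answer it in the model of Wang et al. A pair that is visited $t$ times on average contributes its noise variance plus a quantity $\psi(t)$, weighted by its squared importance weight. The quantity $\psi(t)$ is the smallest worst-case value of the error of a reward model plus a penalty for its sensitivity to one more observation. We prove that no estimator, biased or not, does better to first order.

Exact minimax results are known in related finite-population problems with noiseless bounded outcomes. Aronow and Lopatto (2026) treat unbiased survey estimators. Hull (2026) and Sudijono et al. (2026) treat randomized experiments, where nonlinear estimators improve on affine ones at second order. Our problem has repeated noisy observations, and here nonlinearity improves the leading constant.

## 2 Setup

A context $x\in\mathcal X\subseteq\mathbb R^d$ is drawn from $\lambda$, and the logging policy $\mu(a\mid x)$ picks an action from a finite set. A reward $r$ is then drawn from a law that depends on $z=(x,a)$. We observe $n$ independent copies $(z_i,r_i)$ and estimate the value $v^\pi=\mathbb E_\pi[r]$ of a target policy $\pi$. The symbols $\mu$ and $\pi$ also denote the induced laws of $z$. The importance weight $\rho(z)=\pi(a\mid x)/\mu(a\mid x)$ is assumed finite. Put
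$$p(z)=\mu(\{z\}),\qquad q(z)=\rho(z)p(z),\qquad t(z)=np(z).$$
We call $z$ an *atom* if $p(z)>0$. Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Exact Limits of Off-policy Evaluation

### 3.1 Minimax Framework

Fix $\lambda,\mu,\pi$ and nonnegative functions $\sigma,R_{\max}$ with $\mathbb E_\pi[R_{\max}]<\infty$. These form an *instance*. As in Wang et al., the minimax risk is
$$R_n=\inf_{\hat v}\ \sup\ \mathbb E[(\hat v-v^\pi)^2],$$
where the supremum is over reward laws with $0\le\mathbb E[r\mid z]\le R_{\max}(z)$ and $\operatorname{Var}(r\mid z)\le\sigma^2(z)$. Estimators may be randomized and may depend on the instance. Rewards at points where $R_{\max}=0$ have known mean and can be replaced by zero. We therefore set $\sigma=0$ there, and read all integrands as zero there.

It is convenient to center the rewards. Let
$$b=R_{\max}/2,\qquad s^2=\sigma^2+b^2,\qquad y=r-b(z).$$
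The law $D_z$ of $y$ given $z$ ranges over the set $\mathcal D(\sigma,b)$ of laws $D$ with mean $\theta_D\in[-b,b]$ and variance at most $\sigma^2$. The target becomes $v=v^\pi-\mathbb E_\pi[b]=\mathbb E_\mu[\rho\,\theta_{D_z}]$.

Our result is expressed through a problem about a single pair. A *reward model* is a measurable function $g$ of a finite multiset $\eta$ of rewards. Let $P_D$ be the law of a multiset of $N\sim\mathrm{Poi}(t)$ independent draws from $D$, and let $\|\cdot\|_D$ be the norm of $L^2(P_D)$. Define
$$A_Dg(\eta)=\int g(\eta+y)\,D(dy)-g(\eta),\qquad 
\mathcal E_t(g,D)=\|g-\theta_D\|_D^2+t\,\|A_Dg\|_D^2 ,$$
where $\eta+y$ is $\eta$ with $y$ adjoined, and $\mathcal E_t=\infty$ if $g\notin L^2(P_D)$. The first term is the error of the model. The second measures how far one more reward moves it on average. Finally, let
$$\psi(t,\sigma,b)=\inf_g\ \sup_{D\in\mathcal D(\sigma,b)}\mathcal E_t(g,D),\qquad \psi(0,\sigma,b)=b^2 .$$

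### 3.2 The Leading Term of the Minimax Risk

Write
$$V_n=\mathbb E_\mu\big[\rho^2\big(\sigma^2+\psi(np,\sigma,b)\big)\big],\qquad W=\mathbb E_\mu[\rho^2s^2],$$
$$\Lambda_n(c)=\mathbb E_\mu\big[\rho^2s^2\,\mathbf 1\big(\rho s^2>c\,b\sqrt{nW}\big)\big].$$

**Theorem 1.** *For every instance with $W<\infty$, every $n\ge2$ and every $\varepsilon\in(0,1)$,*
$$V_n-\varepsilon W-\Lambda_n\big(e^{-C/\varepsilon^5}\big)\ \le\ nR_n\ \le\ V_n+\frac{CW}{n}.$$

The next bounds describe $\psi$, and determine it when $\sigma=0$.

**Proposition 1.** *For $t>0$,*
$$\frac{b^2t}{e^t-1}\ \le\ \psi(t,\sigma,b)\ \le\ \min\Big\{b^2,\ \frac{b^2t}{e^t-1}+\frac{C\sigma^2}{1+t}\Big\}.$$

**Corollary 1.** *(a) For every fixed instance with $W<\infty$,*
$$\lim_{n\to\infty}nR_n=\mathbb E_\mu[\rho^2\sigma^2]+\tfrac14\,\mathbb E_\mu\big[\mathbf 1(p=0)\,\rho^2R_{\max}^2\big].$$
*(b) Along any sequence of instances with atomless $\lambda$ and $0<W<\infty$, we have $nR_n/W\to1$ if and only if $\Lambda_n(c)/W\to0$ for every $c>0$.*

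**Preconditions of the theorem:** Only second moments are needed. The Lindeberg term $\Lambda_n$ vanishes in the limit for any fixed instance, and part (b) shows that it cannot be dropped. If $\rho s^2/b\le n^{1/4}\sqrt W$, then $|nR_n-V_n|\le CW(\log n)^{-1/5}$, whatever the context distribution. The error is measured relative to $W$. The theorem thus gives $R_n\sim V_n/n$ whenever the Lindeberg condition holds and $V_n/W$ stays away from zero.

**Comparison with the earlier lower bound:** Let $S=\mathbb E_\mu[\rho^2\sigma^2]$ and $T=\mathbb E_\mu[\xi\rho^2R_{\max}^2]$, where $\xi=\mathbf 1(p\le\gamma)$ and $\gamma\in[0,1]$. Theorem 1 of Wang et al. states that
$$nR_n\ge\frac{S+T\,(1-350\,n\gamma\log(5/\gamma))}{700}.\tag{1}$$
It assumes that $\rho\sigma$ and $\rho R_{\max}$ have finite moments of some order $2+\epsilon$, and that
$$n\ge\max\big\{16C_\gamma^{1/\epsilon},\ 2C_\gamma^{2/\epsilon}\,\mathbb E_\mu[\sigma^2/R_{\max}^2]\big\},\tag{2}$$
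where
$$C_\gamma=2^{2+\epsilon}\max\Big\{\frac{\mathbb E_\mu[(\rho\sigma)^{2+\epsilon}]^2}{S^{2+\epsilon}},\ \frac{\mathbb E_\mu[\xi(\rho R_{\max})^{2+\epsilon}]^2}{T^{2+\epsilon}}\Big\}.$$
For continuous contexts, Corollary 1 replaces the two coefficients $1/700$ by their true values, $1$ and $1/4$. Also, (1) gets no $R_{\max}$ term from pairs with $t\ge1/(350\log n)$. Proposition 1 shows that this term persists for all bounded $t$.

**Comparison with upper bounds:** For continuous contexts the optimal constant is attained by DR with the fixed model $R_{\max}/2$. The worst-case value of $n\cdot\mathrm{MSE}$ for plain IPS is at least $S+\operatorname{Var}_\mu(\rho R_{\max})$, whose second term can be nearly four times too large. Section 4 treats repeated contexts.

**Comparison with multi-armed bandits:** With finitely many fixed pairs, the limit in Corollary 1 is $S$, in agreement with Li et al. (2015). Ma et al. (2022) let the number of arms be arbitrary and find the risk up to a constant factor, for rewards supported on an interval. Theorem 1 gives the constant in the mean–variance model, including when the number of arms or contexts is proportional to $n$.

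**Proof sketch:** We draw the reward law of each atom from a prior, and tilt all the priors by one common parameter. A version of the van Trees inequality (Gill and Levit, 1995) bounds the risk by a sum of gains, one for each pair. It includes the uncertainty about the realized laws, as do the information bounds of Zhang (2005). Minimax duality then converts the best gain into the risk of a nearly unbiased statistic. Polyanskiy and Wu (2019) use duality in a similar way to get rates up to constants. The main step is to show that a nearly unbiased statistic yields a reward model with almost no loss.

### 3.3 Explicit and Second-order Bounds

Simple priors give a bound with no unspecified constants and no moment or sample-size conditions. Let
$$w=\sigma^2+b^2(1-t)_+ .$$

**Theorem 2.** *For every instance, $n\ge1$, $K>0$ and measurable $\alpha$ with $0\le\alpha\le w$ and $\rho\alpha\le Kb$,*
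$$nR_n\ge\mathbb E_\mu\Big[\rho^2\alpha\Big(1-\frac{\rho^2\alpha^2}{7K^2b^2}\Big)\Big]-\frac{10K^2}{n}.$$

**Corollary 2.** *Under the assumptions of (1), $nR_n\ge\big(S+T\,\mathbf 1(n\gamma\le\frac12)\big)/490$. In particular, (1) holds.*

For continuous contexts we can also identify the next term.

**Theorem 3.** *Fix an instance with atomless $\lambda$ and $0<\mathbb E_\mu[\rho^4s^6/b^2]<\infty$. Then*
$$R_n=\frac{\mathbb E_\mu[\rho^2s^2]}{n}-\frac{2\sqrt{\mathbb E_\mu[\rho^4s^4]}}{n^{3/2}}+o(n^{-3/2}).$$

For $\rho=R_{\max}=1$ and $\sigma=0$, this agrees with the binomial minimax risk $1/(4(\sqrt n+1)^2)$ of Hodges and Lehmann (1950).

## 4 Learning Reward Models from Repeated Contexts

### 4.1 The Leave-one-out Estimators

Choose reward models $g_z$ at finitely many atoms, and put $g_z=0$ elsewhere. Let $\eta_z^{-i}$ be the multiset of centered rewards seen at $z$, with observation $i$ left out. Define
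$$\hat v_g=\frac1n\sum_{i=1}^n\Big[\rho(z_i)\big(y_i-g_{z_i}(\eta_{z_i}^{-i})\big)+\sum_z q(z)\,g_z(\eta_z^{-i})\Big].$$
Leave-one-out adjustment is familiar from randomized experiments (Wu and Gagnon-Bartsch, 2018), where it characterizes the unbiased estimators (Spiess, 2025). We need the following bound on its variance.

**Theorem 4.** *Let $n\ge2$, and suppose that $p<1$ and $\mathcal E_t(g_z,D_z)<\infty$ everywhere. Then $\hat v_g$ is unbiased, and*
$$n\operatorname{Var}(\hat v_g)\le\mathbb E_\mu\big[\rho^2\big(\sigma^2+(1-p)^{-2}\mathcal E_{t}(g_z,D_z)\big)\big].$$

Near-minimizers in the definition of $\psi$ therefore give first-order minimax estimators.

### 4.2 Nonlinear Models Are Necessary

Call an estimator *affine* if it is an affine function of the rewards, with coefficients depending arbitrarily on $z_1,\dots,z_n$. Examples are IPS and self-normalized IPS. So are DM, DR and the SWITCH estimators of Wang et al., when their models are linear smoothers and their tuning ignores the rewards. Let $R_n^{\rm aff}$ be the minimax risk among affine estimators.

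**Theorem 5.** *Take one action, $m$ equally likely contexts and constants $\sigma,b>0$. Let $n=tm\to\infty$ with $t>0$ a fixed rational. Put $\omega_j=jb^2/(\sigma^2+jb^2)$ and $N\sim\mathrm{Poi}(t)$. Then*
$$\lim nR_n=\sigma^2+\psi(t,\sigma,b)\ <\ tb^2\Big(\frac1{\mathbb E\,\omega_N}-1\Big)\ \le\ \liminf nR_n^{\rm aff}.$$

## 5 Conclusion

We have determined the leading term of the minimax risk for continuous contexts, frequently repeated contexts and all cases between them. The optimal estimator is doubly robust, with a reward model chosen for both accuracy and stability. We do not have a closed form for $\psi$ when $t,\sigma,b$ are all positive, and we do not claim that the logarithmic remainder is sharp. Our estimators use $\lambda$, as the framework permits. The exact constant for unknown $\lambda$ is not addressed here.

---

Appendix A proves Theorem 1, and Appendix B proves the other risk bounds of Section 3. Appendix C proves Theorem 4, Proposition 1 and Theorem 5. The first two of these depend only on the lemmas of Appendix D.

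## A Proof of Theorem 1

A *path* at $z$ generates the reward law at $z$ from a real parameter $\tau$. We use three kinds, each with a *gain* $G_z(\tau)$.

- The *trivial* path has $y=0$ and gain $0$.
- A *regular* path has an amplitude $\alpha\in(0,s^2]$ and is defined for $|\tau|\le b/\alpha$. At an atom with $\sigma>0$, it is $\mathcal N(\alpha\tau,\sigma^2)$. Off the atoms, it is the law on $\{\pm s\}$ with mean $s\tanh(\alpha\tau/s)$. Its gain is $2\theta'(\tau)-I(\tau)$, where $\theta$ is the mean and $I$ is the Fisher information of one reward.
- A *tilted* path is used only at atoms. It starts from a finitely supported law $\Pi$ of a pair $(D,f)\in\mathcal D(\sigma,b)\times\mathbb R$, and draws this pair from $\Pi_\tau\propto e^{\tau tf}\Pi$. Its gain is $\Gamma(\Pi_\tau)$, where
$$\Gamma(\Pi)=t\,\big\{\mathbb E\operatorname{Var}(\theta_D+f\mid\eta)-\operatorname{Var}f\big\}$$
and $\eta$ consists of $\mathrm{Bin}(n,p)$ draws from $D$. We write $\Gamma^{\rm Poi}$ when $\eta\sim P_D$ instead.

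The lower bound rests on three lemmas.

**Lemma 1.** *Measurably assign to each $z$ a path defined for $|\tau|\le\rho(z)L$, nontrivial at only finitely many atoms. Let $u$ have a $C^1$ density on $\mathbb R$, supported in $[-L,L]$, with finite Fisher information $J$. Then*
$$nR_n\ge\mathbb E_u\mathbb E_\mu[\rho^2G_z(\rho u)]-J/n .$$

**Lemma 2.** *If $0<\alpha\le w(z)$, there is a path at $z$, defined for $|\tau|\le b/\alpha$, with gain at least $\alpha(1-\alpha^2\tau^2/b^2)$. Off the atoms, its gain is at least $\alpha(1-\alpha^2\tau^2/s^2)$.*

**Lemma 3.** *Let $1/\varepsilon$ be a sufficiently large integer and $M=e^{1/\varepsilon^5}$. Suppose that $s=1$, $b^2\ge\varepsilon$ and $\varepsilon\le t\le1/\varepsilon$. Then some finitely supported $\Pi$ with $|f|\le M$ satisfies $\Gamma^{\rm Poi}(\Pi)\ge\sigma^2+\psi(t,\sigma,b)-O(\varepsilon)$.*

Unless stated otherwise, $u/L$ has density $\frac{15}{16}(1-x^2)_+^2$. Then $J=10/L^2$ and $\mathbb Eu^2=L^2/7$.

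**Proof of Theorem 1, lower bound.** Assume $W>0$, and take $\varepsilon$ and $M$ as in Lemma 3. Put $c=M^{-4}$ and $F=\{b>0,\ \rho s^2\le cb\sqrt{nW}\}$. We show that
$$nR_n\ge V_n-\Lambda_n(c)-O(\varepsilon)W,\tag{3}$$
which gives the theorem after rescaling $\varepsilon$.

If $n\le M^4$, then $\mathbb E_\mu[\rho^2s^2\mathbf 1_F]\le c^2nW\le\varepsilon W$. Since $V_n\le W$, (3) is then trivial. So let $n>M^4$, and take $L=(\varepsilon nW)^{-1/2}$.

Fix $z\in F$ and rescale its rewards so that $s=1$. Gains scale as $s^2$, and $\tau$ scales as $1/s$. The relevant parameters satisfy $|\tau|\le\rho L\le cb/\sqrt\varepsilon$. We claim that some path has gain at least $\sigma^2+\psi-O(\varepsilon)$ on this range.

If $t<\varepsilon$, $t>1/\varepsilon$ or $b^2<\varepsilon$, Proposition 1 gives $\sigma^2+\psi\le w+O(\varepsilon)$. Lemma 2 with $\alpha=w$ then proves the claim. If $w=0$, the trivial path suffices.

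Otherwise, use the prior of Lemma 3. Tilting it, and replacing the Poisson count by a binomial count, changes the law of $(D,f,\eta)$ in total variation by at most
$$O(|\tau|tM)+np^2=O(\varepsilon^{-2}M^{-3}).$$
Both variances in $\Gamma$ are minima of expected squared errors bounded by $4(M+1)^2$. Hence $\Gamma$ changes by $O(\varepsilon^{-3}/M)=O(\varepsilon)$, and the claim follows.

Apply Lemma 1 with trivial paths outside $F$, and let the finite set of atoms increase to all atoms in $F$. Since $J/n=10\varepsilon W$ and $\sigma^2+\psi\le s^2$, we obtain (3).

**Upper bound.** Suppose first that $p\le1/2$ everywhere. Use near-optimal models in Theorem 4 on an increasing finite set of atoms. Elsewhere $\mathcal E_t(0,D)\le b^2$. Since $(1-p)^{-2}\le1+6p$, the limit gives $nR_n\le V_n+6\,\mathbb E_\mu[\rho^2p\psi]$. By Proposition 1, $p\psi\le Cs^2/n$.

If one atom has $p>1/2$, split it into two by tossing a fair coin at each visit. Each half has mass in $(1/4,1/2]$, so its model term in Theorem 4 is $O(s^2/n)$. The same bound follows. ∎

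### A.1 Proof of Lemma 1

We may assume that $|\hat v|\le\bar b:=\mathbb E_\pi[b]$.

**Enlarging the family of problems.** Off the atoms, regular paths violate the variance constraint. We remove this difficulty with a random-sign construction like that of Wang et al. Fix admissible laws at the atoms. Elsewhere, fix laws on $\{\pm s(z)\}$ with means $|\theta(z)|\le b(z)$. Points with trivial paths are left unchanged in what follows.

Partition the non-atomic part into finitely many sets $B$ of mass at most $\delta$, and draw independent $U_B$ uniform on $[-1,1]$. At $z\in B$, use the law on $\{\pm s(z)\}$ with mean $b(z)$ if $U_Bb(z)\le\theta(z)$, and with mean $-b(z)$ otherwise. These laws have variance $\sigma^2$, so they are admissible.

The resulting random value has the same mean as the fixed problem's value. Its variance is at most $\bar b\max_B\int_B\rho b\,d\mu$, which tends to $0$ with $\delta$. With probability at least $1-n^2\delta$, no set $B$ is visited twice, and on that event the data have the same law as in the fixed problem. Letting $\delta\to0$, the risk of $\hat v$ in the fixed problem is at most its worst-case risk over admissible problems.

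**The information inequality.** Draw $u$, and run the paths at $\tau=\rho(z)u$, independently across atoms. By the preceding step, it suffices to bound the Bayes risk. Let $m(u)=\mathbb E[v\mid u,\text{data}]$, and let $\Sigma$ be the $u$-derivative of the log joint density of $u$ and the data. Integration by parts in $u$ gives $\mathbb E[(\hat v-m)\Sigma]=\mathbb E\,m'$. The differentiations are justified because, off the atoms, $\rho^2|\theta'|\le\rho b/L$ and each score is bounded by $2/L$. Expanding $\mathbb E(\hat v-m-\Sigma/n)^2\ge0$ yields
$$n\,\mathbb E(\hat v-v)^2\ge n\,\mathbb E\operatorname{Var}(v\mid u,\text{data})+2\,\mathbb E\,m'-\mathbb E\Sigma^2/n.\tag{4}$$

Given $u$ and $z_1,\dots,z_n$, the scores from different atoms and from different non-atomic observations are independent and centered. So the right side of (4) is additive. The density of $u$ contributes $-J/n$. The regular paths contribute the integral of $\rho^2(2\theta'-I)$.

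At a tilted atom, the score is $nq(\mathbb E[f\mid\eta]-\mathbb Ef)$, and $\partial_u\mathbb E[\theta_D\mid\eta]=nq\operatorname{Cov}(\theta_D,f\mid\eta)$. Given $u$, this atom contributes
$$nq^2\big\{\mathbb E\operatorname{Var}(\theta_D\mid\eta)+2\,\mathbb E\operatorname{Cov}(\theta_D,f\mid\eta)-\operatorname{Var}\mathbb E[f\mid\eta]\big\}=p\rho^2\,\Gamma(\Pi_{\rho u}).\qquad∎$$

### A.2 Proof of Lemma 2

Off the atoms, the regular path has gain $(2\alpha-\alpha^2/s^2)\operatorname{sech}^2(\alpha\tau/s)$. This suffices because $\alpha\le s^2$ and $\operatorname{sech}^2x\ge1-x^2$. At an atom with $t\ge1$, we have $\alpha\le\sigma^2$, and the regular path has gain $2\alpha-\alpha^2/\sigma^2\ge\alpha$.

At an atom with $t<1$, let $\Pi$ be uniform on the two laws on $\{\pm s\}$ with means $\pm b$. Take $f=c\,\theta_D$ with $c=\alpha/(tb^2)$. Under $\Pi_\tau$ we have $\operatorname{Var}\theta_D=b^2\operatorname{sech}^2(\alpha\tau/b)$.

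Put $\beta=b/s$. One reward changes the posterior mean $m$ of $\theta_D/b$ to $m_\pm=(m\pm\beta)/(1\pm\beta m)$, with probability $(1\pm\beta m)/2$. For $\beta<1$,
$$\mathbb E[1-m_\pm^2]=\frac{(1-m^2)(1-\beta^2)}{1-\beta^2m^2}\ge(1-m^2)(1-\beta^2),$$
and the resulting inequality is trivial for $\beta=1$. Iterating and averaging over the count gives
$$\mathbb E\operatorname{Var}(\theta_D\mid\eta)\ge(1-p\beta^2)^n\operatorname{Var}\theta_D\ge(1-t\beta^2)\operatorname{Var}\theta_D.$$
The condition $\alpha\le s^2-tb^2$ is equivalent to $(1+c)(1-t\beta^2)\ge c$. Hence
$$\Gamma(\Pi_\tau)\ge t\,[(1+c)c-c^2]\operatorname{Var}\theta_D=\alpha\operatorname{sech}^2(\alpha\tau/b).\qquad∎$$

### A.3 Proof of Lemma 3

If $\sigma^2<\varepsilon$, let $D$ be a point mass at $\pm b$ with equal probabilities, and let $f=\theta_D/(e^t-1)$. Then $\Gamma^{\rm Poi}=b^2t/(e^t-1)$, and Proposition 1 finishes the proof. From now on, $\sigma^2\ge\varepsilon$.

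**Reduction to a nearly unbiased statistic.** Let $k=\varepsilon^{-2}$ and $\mathcal Y=\{j/k: j\in\mathbb Z,\ |j|\le2k^2\}$. Let $\mathcal D_{\mathcal Y}$ consist of the members of $\mathcal D(\sigma,b)$ supported on $\mathcal Y$. Consider the payoff
$$\mathbb E_\Pi\,\mathbb E_{P_D}\big[(h-\theta_D-f)^2-f^2\big].$$
Here $h$ maps multisets from $\mathcal Y$ into $[-M-1,M+1]$, and $\Pi$ is finitely supported on $\mathcal D_{\mathcal Y}\times\{\pm M\}$.

The functions $h$ form a compact convex set in the product topology. The payoff is continuous and convex in $h$, and linear in $\Pi$. Under these conditions $\min_h\sup_\Pi=\sup_\Pi\min_h$ (Fan, 1953). Call the common value $\kappa/t$.

For fixed $\Pi$, the minimizer is $h=\mathbb E[\theta_D+f\mid\eta]$, and its payoff is at most $\Gamma^{\rm Poi}(\Pi)/t$. Thus $\sup_\Pi\Gamma^{\rm Poi}(\Pi)\ge\kappa$. On the other side, some $h$ satisfies
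$$\|h-\theta_D\|_D^2+2M\,|\mathbb E_{P_D}h-\theta_D|\le\kappa/t\qquad\text{for all }D\in\mathcal D_{\mathcal Y}.\tag{5}$$
It remains to prove that $\sigma^2+\psi\le\kappa+O(\varepsilon)$. Since $\sigma^2+\psi\le1$, we may assume $\kappa\le1$.

Define
$$Hg(\eta)=g(\eta)+\frac1t\sum_{y\in\eta}\big(y-g(\eta-y)\big),\tag{6}$$
where the sum counts multiplicity. Recursion on the size $|\eta|$ gives a unique $g$ with $Hg=h$. We will show that a modification of this $g$ is a good reward model.

**Bounding the coefficients of the bias.** Call a law $D$ on $\mathcal Y$ *interior* if every point of $\mathcal Y$ has mass at least $\varepsilon^{13}$, $|\theta_D|\le b-\varepsilon^2$, and $\operatorname{Var}(D)=\sigma^2-\varepsilon^2/4$. Every vector of total mass one within $\ell^1$-distance $\varepsilon^{13}$ of an interior law belongs to $\mathcal D_{\mathcal Y}$. Call a quantity *negligible* if its absolute value is at most $\exp(O(k\log k)-k^{3/2}/2)$.

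Fix an interior $D$. Lemma 4(b), whose notation we now use, gives $h=Hg_D+e_D$ with $\hat e_D=B(\zeta_\perp)$ and
$$\|\ell+\sqrt t\,B\|^2+\mathcal E_t(g_D,D)\le\kappa.\tag{7}$$
In particular, $\|B\|\le2/\sqrt t$ and $\|g_D\|_D\le2$. Let $B_j$ be the homogeneous part of $B$ of degree $j$, and put $B_{\le k}=\sum_{j\le k}B_j$.

Let $r_0=(\varepsilon M)^{-1/(k+1)}$, which is negligible. If $\zeta_\parallel=0$ and $\zeta_\perp$ is real with Euclidean norm at most $r_0$, then $\|\nu/t-D\|_1\le r_0/\sqrt t\le\varepsilon^{13}$. So $B(\zeta_\perp)$ is the bias of $h$ at a member of $\mathcal D_{\mathcal Y}$. By (5), $|B|\le r_0^{k+1}$ on this ball. On the same ball, Cauchy–Schwarz gives
$$|B-B_{\le k}|\le\|B\|\Big(\sum_{j>k}r_0^{2j}/j!\Big)^{1/2}\le\|B\|\,r_0^{k+1}.$$

A polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ has coefficients at most $e^{O(k)}$, by its Chebyshev expansion. Applying this to $B_{\le k}$ along lines shows that $|B_j|\le e^{O(k)}r_0$ on the unit ball, for $j\le k$. By polarization, the entries of the symmetric tensor of $B_j$ obey a bound of the same form. There are at most $|\mathcal Y|^j$ entries, and $\|B_j\|^2$ is $j!$ times the sum of their squares. Hence $\|B_{\le k}\|$ is negligible. Keeping only the degree-one part of the first term in (7), we get
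$$\mathcal E_t(g_D,D)\le\kappa-\sigma^2+O(\varepsilon).\tag{8}$$

**One model for all interior laws.** The vector $\zeta_\perp$ is a homogeneous linear function of $\nu$, so $B_j$ is homogeneous of degree $j$ in $\nu$. Therefore, on $\{|\eta|\le k\}$, the function $e_D$ agrees with the function whose transform is $B_{\le k}$. Each such $\eta$ has
$$P_D(\eta)\ge e^{-t}\varepsilon^{14k}/k!=e^{-O(k\log k)},$$
so $e_D(\eta)$ is negligible. By (6), the difference $d=g-g_D$ satisfies
$$d(\eta)=e_D(\eta)+\frac1t\sum_{y\in\eta}d(\eta-y).$$
Up to size $k$, this recursion amplifies the maximum by at most $(1+k/t)^k=e^{O(k\log k)}$. So $g-g_D$ is uniformly negligible on $\{|\eta|\le k\}$.

Let $\chi(j)=(1-j/k)_+$ and $\tilde g(\eta)=\chi(|\eta|)g(\eta)$. This model does not depend on $D$. With $N=|\eta|$,
$$\chi g_D-\theta_D=\chi(N)(g_D-\theta_D)-(1-\chi(N))\theta_D,$$
$$A_D(\chi g_D)=\chi(N+1)A_Dg_D+\big(\chi(N+1)-\chi(N)\big)g_D .$$
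The last terms have norms at most $(t+1)/k$ and $2/k$, respectively. The triangle inequality and (8) now give
$$\mathcal E_t(\tilde g,D)\le\kappa-\sigma^2+O(\varepsilon)\quad\text{and}\quad\|\tilde g\|_D\le3\qquad\text{for all interior }D.\tag{9}$$

**Extending to all reward laws.** Let $\mathsf T(y)$ be a point of $\mathcal Y$ nearest to $(1-\varepsilon)y$. Fix any $D\in\mathcal D(\sigma,b)$, and let $D_0$ be its image under $\mathsf T$. Clipping to $[-2k,2k]$ does not increase the variance. It moves the mean by at most $1/(8k)$, since the second moment is at most $1$. Rounding moves each point by at most $1/(2k)$. As $\sigma,b\ge\sqrt\varepsilon$, it follows that
$$|\theta_{D_0}-\theta_D|\le2\varepsilon,\qquad|\theta_{D_0}|\le b-\varepsilon^2,\qquad\operatorname{Var}(D_0)\le\sigma^2-\varepsilon^2/2.$$

Put $\delta=\varepsilon^4$. For $c\in[0,1]$, let $D_1=(1-\delta)D_0+\delta U$, where
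$$U=\delta\,\mathrm{Unif}(\mathcal Y)+(1-\delta)\big[(1-c)\,\mathrm{Unif}\{0\}+c\,\mathrm{Unif}\{\pm2k\}\big].$$
The variance of $D_1$ is at most $\operatorname{Var}(D_0)+5\varepsilon^4$ at $c=0$, and it exceeds $1$ at $c=1$. Choose $c$ so that it equals $\sigma^2-\varepsilon^2/4$. Since $\theta_{D_1}=(1-\delta)\theta_{D_0}$ and $\delta^2/|\mathcal Y|\ge\varepsilon^{13}$, the law $D_1$ is interior.

We transfer (9) from $D_1$ to $D_0$. We have $(1-\delta)A_{D_0}\tilde g=A_{D_1}\tilde g-\delta A_U\tilde g$. Use Jensen's inequality, the bound $\delta U\le D_1$, and the Poisson identity
$$t\,\mathbb E_{P_{D_1}}\int\tilde g(\eta+y)^2D_1(dy)=\mathbb E_{P_{D_1}}[N\tilde g^2].$$
Because $\tilde g$ vanishes for $N\ge k$, these give
$$t\,\|\delta A_U\tilde g\|_{D_1}^2\le2\delta(k+t)\|\tilde g\|_{D_1}^2=O(\varepsilon^2).$$
Also, $\|F\|_{D_0}^2\le(1-\delta)^{-k}\|F\|_{D_1}^2$ whenever $F$ is constant on $\{|\eta|>k\}$. This applies to $\tilde g-\theta_{D_0}$ and to $A_{D_0}\tilde g$, and $(1-\delta)^{-k}=1+O(\varepsilon^2)$. Hence $\mathcal E_t(\tilde g,D_0)\le\kappa-\sigma^2+O(\varepsilon)$.

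Finally, define $g^*(\eta)=\tilde g(\mathsf T\eta)$. Then $A_Dg^*(\eta)=A_{D_0}\tilde g(\mathsf T\eta)$, so $\mathcal E_t(g^*,D)\le\kappa-\sigma^2+O(\varepsilon)$. Since $D$ was arbitrary, $\psi$ satisfies the same bound. ∎

## B Proofs of Theorems 2 and 3 and the Corollaries

**Proof of Corollary 1.** Part (a) follows from Theorem 1, Proposition 1 and dominated convergence. In part (b), $V_n=W$, so sufficiency follows from Theorem 1.

For necessity, it is enough to consider $c\le1$. Let $F$ be the event in $\Lambda=\Lambda_n(c)$, and use the estimator
$$\frac1n\sum_i\rho(z_i)y_i\Big(1-\frac{c^2}2\mathbf 1_F(z_i)\Big).$$
Its variance is at most $(W-c^2\Lambda/2)/n$. Its absolute bias is at most $\frac{c^2}{2}\mathbb E_\mu[\rho b\mathbf 1_F]\le c\Lambda/(2\sqrt{nW})$. As $\Lambda\le W$, we get $nR_n\le W-c^2\Lambda/4$. ∎

**Proof of Theorem 2.** Apply Lemmas 1 and 2 with $L=1/K$, using trivial paths where $\alpha=0$. The lower bounds on the gains are nonnegative, so monotone convergence lets us include all atoms. ∎

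**Proof of Corollary 2.** As in Wang et al., we first bound two tails. By Markov's inequality, Cauchy–Schwarz and (2), the events
$$F_1=\{\rho\sigma^2>b\sqrt{2nS}\},\qquad F_2=\{\xi\rho b>\sqrt{nT}/8\}$$
each have probability at most $C_\gamma^{-1/\epsilon}$. Hölder's inequality then gives $\mathbb E_\mu[\rho^2\sigma^2\mathbf 1_{F_1}]\le S/2$ and $\mathbb E_\mu[\rho^2R_{\max}^2\mathbf 1_{F_2}]\le T/2$.

If $S>0$, apply Theorem 2 with $\alpha=\frac3{280}\sigma^2\mathbf 1_{F_1^c}$ and $K=\frac3{280}\sqrt{2nS}$. The factor in parentheses is at least $6/7$, so $nR_n\ge9S/3920$.

If $T>0$ and $n\gamma\le1/2$, take $\alpha=\frac{12}{35}\xi b^2\mathbf 1_{F_2^c}\le w$ and $K=\frac3{70}\sqrt{nT}$. This gives $nR_n\ge9T/490$.

The stated bound follows because $(3920+490)/9=490$. It implies (1), since the coefficient of $T$ in (1) is negative when $n\gamma>1/2$. ∎

**Proof of Theorem 3.** Put $Z=\rho^2s^2$ and $Q=\mathbb E_\mu[Z^2]\in(0,\infty)$.

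*Lower bound.* Let $u=n^{-1/4}u_0$, where $u_0$ has a $C^1$ density supported in $[-L_0,L_0]$ with information $J_0$. Take $\alpha=s^2\mathbf 1(\rho s^2L_0\le bn^{1/4})$. The moment assumption gives
$$\mathbb E_\mu[Z\,\mathbf 1(\alpha=0)]\le L_0^2\,n^{-1/2}\,\mathbb E_\mu[\rho^4s^6b^{-2}\mathbf 1(\alpha=0)]=o(n^{-1/2}).$$
By Lemmas 1 and 2,
$$nR_n\ge W-n^{-1/2}\big(Q\,\mathbb Eu_0^2+J_0+o(1)\big).$$
Smooth truncations of the centered Gaussian density with variance $Q^{-1/2}$ bring $Q\,\mathbb Eu_0^2+J_0$ arbitrarily close to $2\sqrt Q$.

*Upper bound.* Let $\delta=(nQ)^{-1/2}$ and $X=\rho y/(1+\delta Z)$. Weights of this shape appear in Su et al. (2020). We add a regression correction:
$$\hat v=\frac1n\sum_iX_i-\frac1{n(n-1)Q}\sum_{i\ne j}(Z_i-W)Z_jX_j .$$
With $c=\mathbb E[ZX]/Q$, the bias is $-\delta Qc$, so $n\cdot\text{bias}^2=c^2Q$. The centered estimator is the sum of two orthogonal terms:
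$$\frac1n\sum_i\big(X_i-\mathbb EX-c(Z_i-W)\big)-\frac1{n(n-1)}\sum_{i\ne j}(Z_i-W)\Big(\frac{Z_jX_j}Q-c\Big).$$
The first has variance at most $\mathbb E(X-cZ)^2/n=(\mathbb EX^2-c^2Q)/n$. The second has variance at most $2\,\mathbb E[Z^2X^2]/(n(n-1)Q)$. The terms $c^2Q$ cancel in the MSE. Using $\mathbb E[X^2\mid z]\le Z/(1+\delta Z)^2$, we obtain
$$nR_n\le\mathbb E_\mu\frac{Z+4\delta^2Z^3}{(1+\delta Z)^2}=W-\delta\,\mathbb E_\mu\Big[Z^2\,\frac{2-3\delta Z}{(1+\delta Z)^2}\Big].$$
The last expectation tends to $2Q$ by dominated convergence. ∎

## C Proofs of Theorems 4 and 5 and Proposition 1

**Proof of Theorem 4.** Let $X_i$ be the $i$th summand of $\hat v_g$ minus $v$. It has mean zero given the other observations, so $\hat v_g$ is unbiased. We may assume that the stated variance bound is finite. Write $\mathbb E_j$ for expectation over a multiset of $\mathrm{Bin}(j,p)$ draws from $D_z$. Conditioning on the other observations gives
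$$\mathbb EX_1^2\le\mathbb E_\mu\big[\rho^2\big(\sigma^2+\mathbb E_{n-1}(g_z-\theta_{D_z})^2\big)\big].$$

Now form $\eta_z$ from observations $3,\dots,n$. Let $X_1^0$ be $X_1$ with observation 2 removed from the models. Then $X_1=X_1^0+\Delta_{12}$, where
$$\Delta_{12}=-\rho(z_2)\big(\mathbf 1(z_1=z_2)-p(z_2)\big)\big(g_{z_2}(\eta_{z_2}+y_2)-g_{z_2}(\eta_{z_2})\big).$$
Define $X_2^0$ and $\Delta_{21}$ symmetrically. Integrating out observation 2 gives $\mathbb E[X_1^0X_2]=0$. Integrating out observation 1 gives $\mathbb E[\Delta_{12}X_2^0]=0$. With $A_z=A_{D_z}g_z(\eta_z)$, it follows that
$$\mathbb E[X_1X_2]=\mathbb E[\Delta_{12}\Delta_{21}]=\mathbb E\Big[\sum_z(1-2p)q^2A_z^2+\Big(\sum_zpqA_z\Big)^2\Big]\le\sum_z(1-p)q^2\,\mathbb E_{n-2}A_z^2 .$$
The last step is Cauchy–Schwarz with $\sum_zp\le1$.

Finally, $n\operatorname{Var}\hat v_g=\mathbb EX_1^2+(n-1)\mathbb E[X_1X_2]$ and $nq^2=p\rho^2t$. Lemma 5 replaces both binomial expectations by Poisson expectations, with the stated factor. ∎

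**Linear reward models.** The next two proofs share a construction. Let $P_j=\mathbb P(N=j)$ for $N\sim\mathrm{Poi}(t)$, and let $\bar y$ be the average of $\eta$, taken to be $0$ when $\eta$ is empty. Let $(a_j)$ be bounded, with $a_0=0$ and $\mathbb Ea_N=1$. Define $c_j$ by
$$P_jc_j=\mathbb P(N\ge j)-\sum_{i>j}P_ia_i .$$
Then $c_0=0$, and $(c_j)$ is bounded because $\mathbb P(N\ge j)\le e^tP_j$. Also $a_j=c_j+\frac jt(1-c_{j-1})$ for $j\ge1$. So the model $g_0=c_N\bar y$ satisfies $Hg_0=a_N\bar y$.

If a model is affine in each reward separately, both sides of Lemma 4(a) depend only on the first two moments of $D$. For such models the identity therefore extends to all $D$ with finite variance. In particular,
$$\mathcal E_t(g_0,D)=t\operatorname{Var}(a_N)\,\theta_D^2+\big(t\,\mathbb E[a_N^2/N;\,N\ge1]-1\big)\operatorname{Var}(D).\tag{10}$$

**Proof of Proposition 1.** The model $g=0$ gives $\psi\le b^2$. Next take $a_j=1/(1-e^{-t})$ for $j\ge1$. The coefficient of $\theta_D^2$ in (10) is $t/(e^t-1)$. The coefficient of $\operatorname{Var}(D)$ is at most $1$ for $t\le1$. For $t\ge1$, the inequality $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$ bounds it by $(1+3/t)(1-e^{-t})^{-2}-1=O(1/t)$.

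For the lower bound, fix $g$. Let $D$ be the point mass at whichever of $\pm b$ is farther from $g(\emptyset)$, and assume $\mathcal E_t(g,D)<\infty$. By Lemma 4(a), $Hg-\theta_D$ has mean zero and variance $\mathcal E_t(g,D)/t$. On an event of probability $e^{-t}$, it equals a constant of magnitude at least $b$. Its variance is therefore at least $b^2/(e^t-1)$. ∎

**Proof of Theorem 5.** The equality follows from Theorem 1. Write $V^{\rm aff}=tb^2(1/\mathbb E\omega_N-1)$.

*Strict inequality.* Take $a_j=\omega_j/\mathbb E\omega_N$. Both coefficients in (10) are positive. For the second, this follows from Cauchy–Schwarz, because $a_j$ is not proportional to $j$. So (10) is largest exactly when $\theta_D=\pm b$ and $\operatorname{Var}(D)=\sigma^2$. Its value there is $V^{\rm aff}-\sigma^2$, since $\omega_j(b^2+\sigma^2/j)=b^2$.

Let $g_1=\mathbf 1(N=3)\,y_1y_2y_3/P_3$. Then $H(g_0-\delta g_1)=a_N\bar y-\delta h_1$, where
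$$h_1=\frac{\mathbf 1(N=3)}{P_3}\,y_1y_2y_3-\frac{\mathbf 1(N=4)}{4P_4}\sum_{i<j<l}y_iy_jy_l$$
has mean zero. At the maximizing moments,
$$\operatorname{Cov}(a_N\bar y,h_1)=b^2\big[a_3(b^2+\sigma^2)-a_4(b^2+\tfrac34\sigma^2)\big]
=\frac{b^4}{\mathbb E\omega_N}\Big[\frac{b^2+\sigma^2}{b^2+\sigma^2/3}-\frac{b^2+3\sigma^2/4}{b^2+\sigma^2/4}\Big].$$
This is positive because $(b^2+3x)/(b^2+x)$ is strictly increasing in $x$.

Now $\mathcal E_t(g_0-\delta g_1,D)$ is a polynomial in $\delta$, $\theta_D$ and $\operatorname{Var}(D)$, and the last two range over a compact rectangle. At $\delta=0$, its $\delta$-derivative is negative near both maximizers. Away from them, the value is bounded away from the maximum. So a small $\delta>0$ strictly lowers the maximum, and $\sigma^2+\psi<V^{\rm aff}$.

*Affine estimators.* Fix $\delta\in(0,1)$ and draw a fair sign. Given the sign, draw the means $\theta_z\in\{\pm b\}$ independently, with expectation $\sqrt\delta\,b$ times that sign. Add $\mathcal N(0,\sigma^2)$ noise to obtain rewards.

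Given the contexts, the average risk of an affine estimator depends only on first and second moments. It is therefore unchanged if $\theta_z=u+\epsilon_z$, with independent centered Gaussians of variances $\delta b^2$ and $b_1^2=(1-\delta)b^2$. In that model it is at least the posterior variance of $v$, which equals
$$\frac{b_1^2(1-\bar\omega)}m+\frac{(1-\bar\omega)^2}{m\bar\omega/b_1^2+1/(\delta b^2)},\qquad\bar\omega=\frac1m\sum_z\frac{N_zb_1^2}{\sigma^2+N_zb_1^2}.$$
Here $N_z$ counts the visits to $z$. This expression is convex in $\bar\omega$, and each $N_z$ converges in law to $\mathrm{Poi}(t)$. Apply Jensen's inequality, multiply by $n=tm$, let $m\to\infty$, and then let $\delta\to0$. The limit is $V^{\rm aff}$. ∎

## D Utility Lemmas

Fix $t>0$ and a law $D$ with finite support $\mathcal Y$, masses $D_y$ and mean $\theta$. Identify a multiset $\eta$ with its vector of counts. For a function $F$ of $\eta$, define the power series
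$$\hat F(\nu)=e^{-|\nu|}\sum_\eta F(\eta)\frac{\nu^\eta}{\eta!},\qquad|\nu|:=\sum_y\nu_y .$$
Its terms of degree at most $k$ determine $F$ on $\{|\eta|\le k\}$. If $F\in L^2(P_D)$, then $\hat F$ is entire, and it gives the mean of $F$ under independent Poisson counts with means $\nu_y$.

Put $\zeta_y=(\nu_y-tD_y)/\sqrt{tD_y}$. We use the classical fact that the normalized products of Charlier polynomials form an orthonormal basis of $L^2(P_D)$, with transforms $\zeta^j/\sqrt{j!}$ for multi-indices $j$. Thus $F\mapsto\hat F$ is an isometry onto the series $\sum_jc_j\zeta^j$ with finite squared norm $\sum_jj!\,c_j^2$. This norm is invariant under orthogonal changes of the variables $\zeta$.

Split $\zeta$ into its coordinate along the unit vector $(\sqrt{D_y})_y$ and its orthogonal part:
$$\zeta_\parallel=\frac{|\nu|-t}{\sqrt t},\qquad(\zeta_\perp)_y=\frac{\nu_y-|\nu|D_y}{\sqrt{tD_y}}.$$
The linear form $\ell=\sum_y(y-\theta)\sqrt{D_y}\,\zeta_y$ depends only on $\zeta_\perp$, and $\|\ell\|^2=\operatorname{Var}(D)$.

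**Lemma 4.** *Let $H$ be as in (6).*

*(a) If $g\in L^2(P_D)$, then $t\|Hg-\theta\|_D^2=\operatorname{Var}(D)+\mathcal E_t(g,D)$. When this is finite, $Hg$ has mean $\theta$.*

*(b) Let $h\in L^2(P_D)$, and let $B(\zeta_\perp)$ be the restriction of $\hat h-\sum_yy\nu_y/t$ to $\zeta_\parallel=0$. Then $h=Hg_D+e_D$ for some $g_D,e_D\in L^2(P_D)$, with $\hat e_D=B(\zeta_\perp)$ and*
$$t\|h-\theta\|_D^2=\|\ell+\sqrt t\,B\|^2+\mathcal E_t(g_D,D).$$

*Proof.* The transform of $g(\eta+y)-g(\eta)$ is $\partial\hat g/\partial\nu_y$. The transform of $\sum_{y\in\eta}g(\eta-y)$ is $|\nu|\hat g$. Hence
$$\sqrt t\,\widehat{A_Dg}=\partial\hat g/\partial\zeta_\parallel,\qquad\sqrt t\,(\widehat{Hg}-\theta)=\ell-\zeta_\parallel(\hat g-\theta).$$
For any series $G$, the identity $(j+1)!=j!+j\cdot j!$ gives
$$\|\zeta_\parallel G\|^2=\|G\|^2+\|\partial G/\partial\zeta_\parallel\|^2 .$$
Multiples of $\zeta_\parallel$ are orthogonal to functions of $\zeta_\perp$. This proves the identity in (a), and evaluating at $\zeta=0$ gives the mean.

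For (b), separate the terms that contain $\zeta_\parallel$, to write $\sqrt t(\hat h-\theta)=\ell+\sqrt tB-\zeta_\parallel G$. Since $\|G\|\le\|\zeta_\parallel G\|<\infty$, we can define $g_D$ by $\hat g_D=G+\theta$. The same identities finish the proof. ∎

**Lemma 5** (cf. Dümbgen and Wellner, 2020). *For $0<p<1$, $n\ge2$ and $i\in\{0,1,2\}$, the probability mass function of $\mathrm{Bin}(n-i,p)$ is at most $(1-p)^{-i-1}$ times that of $\mathrm{Poi}(np)$.*

*Proof.* Removing one trial multiplies each binomial mass by at most $1/(1-p)$, so it suffices to treat $i=0$. Let $F(x)=\log\frac{1-x/n}{1-p}$, which is decreasing and vanishes at $np$. The log-ratio of the two masses at $j\le n$ is $\sum_{l<j}F(l)+n\log(1-p)+np$. Moreover,
$$\sum_{l<j}F(l)\le F(0)+\int_0^{np}F(x)\,dx=-\log(1-p)-n\log(1-p)-np .$$
So the log-ratio is at most $-\log(1-p)$. ∎
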